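\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\AG}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Af}{$A_{\mathrm{f}}$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}
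\title[Existence of optimal investments]{Information, risk aversion and the existence\\ of optimal investments in defaultable assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An investor chooses the fraction of her wealth held in an asset driven by Wiener, Poisson and default noise. Her information is an arbitrary filtration, which need not reveal the price. We determine when an optimal portfolio is guaranteed to exist, for smooth utility functions of power growth and a non-degenerate Wiener component. If relative risk aversion is everywhere at least one, there is a unique optimum for every filtration, under boundedness, intensity and integrability conditions that do not require a semimartingale. Suppose instead that it is below one somewhere. Then a separable filtration admits an optimum in every market with bounded characteristics if and only if, up to each date, it adds only a countable partition to the initial information. Observing one default time with a density is already too much. Under periodic updates of the information, existence in every regular semimartingale market holds exactly for the power utilities. Under a positive delay it holds for no such utility.
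\end{abstract}

\maketitle

\section{Introduction: The model, the existence problem, the role of information}

Few investors watch their accounts continuously. An investor may instead tell a manager which fraction of her wealth to keep in a risky asset, and revise the instruction when news reaches her: a periodic statement, a late quote, the announcement of a default. Di Nunno and Sjursen \cite{DS} treat all these situations, together with inside information, in one model. The fraction is adapted to an arbitrary filtration and the gains are forward integrals. They give a martingale criterion for the local optimality of a given portfolio. This leaves open whether there is an optimal portfolio to be found.

We determine for which utility functions and for which information existence can be guaranteed. Above a threshold of risk aversion the information is irrelevant. Below it, the guarantee is lost as soon as the investor learns one continuously distributed quantity after time zero.

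\medskip

We work on a complete probability space, with complete right-continuous filtrations. The investor's information is $\GG=\{\G_t,\ t\ge0\}$. A \emph{market} consists of a horizon $T$, an initial wealth $x_0>0$, a bond of constant price, and an asset with dynamics $d^-S(t)=S(t-)\,d^-R(t)$, where
\begin{equation}\label{eq:R}
d^-R(t)=\mu(t)\,dt+\sigma(t)\,d^-W(t)+\int_{\mathbb{R}_0}\theta(t,z)\,\tilde N(d^-t,dz)+\kappa(t)\,dH(t).
\end{equation}
As in \cite{DS}, $W$ is a Wiener process, $\tilde N$ is a compensated Poisson random measure and $H$ counts the defaults. The return $R$ is c\`adl\`ag, with $R(0)=0$ and $\Delta R>-1$. Nothing in \eqref{eq:R} has to be $\GG$-adapted.

The set $\AG$ of \emph{portfolios} consists of the $\GG$-predictable processes $\pi$ on $[0,T]$ with $\pi\Delta R\ge-1$. Write $\|\cdot\|$ for the pathwise norm of $L^2[0,T]$, and put $\ell(y)=y-\ln(1+y)\in[0,\infty]$ for $y\ge-1$. The terminal wealth is
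\begin{equation}\label{eq:X}
X_\pi=x_0\exp\Big\{I(\pi)-\frac12\|\sigma\pi\|^2-\sum_{t\le T}\ell\big(\pi(t)\Delta R(t)\big)\Big\},
\qquad I(\pi)=\int_0^T\pi\,d^-R,
\end{equation}
on $\{\|\pi\|<\infty\}$, and $X_\pi=0$ elsewhere. The integral is constructed in Section \ref{sec:frame}. Unlike \cite{DS} we do not ask portfolios to be c\`agl\`ad, so that path regularity is never the reason why an optimum is missing.

Throughout, the utility function $U\in C^2(0,\infty)$ satisfies
\begin{equation}\label{eq:U}
U'>0,\qquad U''<0,\qquad |U(x)|\le C(x^{-C}+x^p)\quad\text{for some }C>0,\ 0<p<1.
\end{equation}
We set $U(0)=U(0+)$ and $u(y)=U(e^y)$. A portfolio is \emph{optimal} if it attains
\begin{equation}\label{eq:OP}
V=\sup_{\pi\in\AG}J(\pi),\qquad J(\pi)=\E\big[U(X_\pi)\big].
\end{equation}
The threshold mentioned above is the condition
\begin{equation}\label{eq:RRA}
-\frac{xU''(x)}{U'(x)}\ge1\qquad\text{for all }x>0,
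\end{equation}
which says that $u$ is concave. It appears in \cite{DS} as a sufficient condition for concavity and for uniqueness of local maxima. It holds for the logarithm and the negative powers. It fails for the positive powers and for exponential utility.

A process is \emph{elementary} if it is a finite sum $\sum_i\alpha_i\ind_{(t_i,t_{i+1}]}$ with bounded $\G_{t_i}$-measurable $\alpha_i$. Its integral $I$ is the corresponding Riemann sum.

\smallskip
\noindent\textbf{Assumption \Af.}
\begin{enumerate}
\item The set $\{I(\pi):\pi\text{ elementary},\ \|\pi\|\le1\}$ is bounded in probability.
\item A $\GG$-predictable $dt\times d\Prob$-null set almost surely contains no jump time of $R$.
\item Almost surely $0<\inf_t|\sigma(t)|\le\sup_t|\sigma(t)|<\infty$.
\item The family $\{U^+(X_\pi):\pi\in\AG\}$ is uniformly integrable.
\end{enumerate}

\smallskip
Condition ii) is an intensity assumption on the jumps. Condition iv) is automatic if $U$ is bounded above, and it implies $U(x_0)\le V<\infty$.

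A market is \emph{regular} if iv) holds and, in some filtration $\HH\supseteq\GG$,
\[
R=\int b\,dt+M,\qquad \langle M\rangle=\int c\,dt,\qquad\langle M^c\rangle=\int\sigma^2dt,
\]
where $M$ is a square integrable martingale, $b$ is predictable with $\|b\|<\infty$, and $c$, $\sigma$, $1/\sigma$ are bounded. It is \emph{bounded} if $b$ is bounded too. In that case iv) follows from the other requirements. Regular markets satisfy \Af; see Remark \ref{rem:regular}.

We say that a $\sigma$-field is \emph{atomic over} $\B$ if it is generated by $\B$ and a countable partition. Three types of information play a special role:
\begin{itemize}
\item $\GG$ is \emph{atomic} if every $\G_t$ is atomic over $\G_0$;
\item $\GG$ is \emph{periodic} if $\G_t=\Hc_{t_i}$ for $t_i\le t<t_{i+1}$, where $0=t_0<\dots<t_l=T$;
\item $\GG$ is \emph{delayed} if $\G_t=\Hc_{(t-\delta)^+}$ for some $\delta>0$.
\end{itemize}
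We call $\GG$ \emph{separable} if each $\G_t$ is countably generated up to null sets.

\medskip

Our results are the following. If \eqref{eq:RRA} holds, there is a unique optimal portfolio for every $\GG$, in every market that satisfies \Af{} (Theorem \ref{thm:RRA}). If \eqref{eq:RRA} fails, Theorems \ref{thm:pos} and \ref{thm:neg} together give three statements.
\begin{itemize}
\item A separable filtration admits an optimal portfolio in every bounded market if and only if it is atomic. Here markets may be defined on extensions of the probability space.
\item An optimal portfolio exists in every regular market with periodic information if and only if $U$ is a power function, up to an affine transformation.
\item For every delay $\delta>0$ there is a bounded market with no optimal portfolio.
\end{itemize}
In particular, \eqref{eq:RRA} is necessary and sufficient for an existence theorem that covers all information flows. These statements concern global maxima and classes of markets. They do not decide every individual market.

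\medskip

If the investor sees the price, the attainable wealths form a convex set, and existence is well understood at all levels of risk aversion \cite{KS,KK}. This includes the usual models of partial information, where only the drift is hidden \cite{Lakner}. Convexity also holds if the price is hidden but the investor chooses amounts rather than fractions. See \cite{KSdelay,CKT,Schwab} for arbitrage and completeness in that setting, and \cite{MS,Dolinsky} for exponential utility. With fractions and a hidden price, the attainable wealths need not form a convex set. In the forward integral literature \cite{BO,DMOP,DS} the general results take the form of optimality conditions. The concavity of $\pi\mapsto\ln X_\pi$, on which Theorem \ref{thm:RRA} rests, was used for uniqueness in \cite{KHS,DS}.

It is known that partially observed control problems may have optimal controls only in a wide sense \cite{FP,BKR}. A related gap between weak and strong solutions is discussed in \cite{BL}. One of our two obstructions is of this kind: it uses Tsirelson's equation \cite{Tsirelson} in the discrete form studied by Yor \cite{Yor}. The main obstruction is different, since it needs only one observation. When \eqref{eq:RRA} fails, the investor may want to take a fair gamble, see its outcome, and only then choose a position. The best gamble is approached by switching ever faster between long and short positions, and no portfolio realizes it. Rapid oscillation as a cause of non-existence is classical \cite{Young}. The point here is that it is profitable for a strictly risk averse investor.

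Section \ref{sec:frame} constructs the integral. Section \ref{sec:pos} proves the existence theorems. Section \ref{sec:neg} proves their converses and ends with an example in which the investor observes only a default.

\section{Mathematical framework: Forward integrals and wealth}\label{sec:frame}

We use Nikishin's theorem in the following form \cite[Chapter III.H]{W}. If $I$ is a linear map from a normed space into $L^0(\Prob)$ and the image of the unit ball is bounded in probability, then there are a probability $\Q\sim\Prob$ and a constant $C$ such that $\Q(|I(\pi)|>\alpha)\le C/\alpha$ for all $\alpha>0$ and all $\pi$ in the unit ball.

\begin{lemma}\label{lem:I}
Suppose \Af{} i) holds. Then $I$ has a linear extension that assigns to each $\GG$-predictable $\pi$ a random variable on $\{\|\pi\|<\infty\}$, such that, for some $\Q\sim\Prob$ and $C$,
\begin{equation}\label{eq:weak}
\Q\big(|I(\pi)|>\alpha,\ \|\pi\|<r\big)\le Cr/\alpha,\qquad \alpha,r>0.
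\end{equation}
In particular $I(\pi)=I(\pi')$ almost surely on $\{\|\pi-\pi'\|=0,\ \|\pi\|<\infty\}$.
\end{lemma}

\begin{proof}
Apply Nikishin's theorem to the elementary processes, normed by $\esssup\|\pi\|$. Given an elementary $\pi$, set it to zero from the first step that would take its norm above $r$. The result is elementary, has norm at most $r$, and equals $\pi$ on $\{\|\pi\|<r\}$. This proves \eqref{eq:weak} for elementary $\pi$.

If $\|\pi\|<\infty$ almost surely, there are elementary $\pi^n$ with $\|\pi^n-\pi\|\to0$ in probability. By \eqref{eq:weak}, $I(\pi^n)$ converges in probability, the limit does not depend on the approximation, and \eqref{eq:weak} passes to the limit. Letting $r\to0$ gives the last assertion. For general $\pi$ we may therefore define $I(\pi)$ on $\{\|\pi\|^2\le k\}$ as the integral of $\pi(t)\ind_{\{\int_0^t\pi^2ds\le k\}}$, consistently in $k$.
\end{proof}

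\begin{remark}
This is the forward integral of Russo and Vallois \cite{RV}, with convergence in probability. Indeed, let $\|\pi\|<\infty$ and $\pi^h(t)=h^{-1}\int_{(t-h)^+}^t\pi\,ds$. Summation by parts in the Riemann sums of $\pi^h$ gives
\[
I(\pi^h)=\int_0^T\pi(t)\,\frac{R((t+h)\wedge T)-R(t)}{h}\,dt,
\]
and $\|\pi^h-\pi\|\to0$ as $h\to0$.
\end{remark}

\begin{lemma}\label{lem:tight}
Suppose \Af{} i) and iii) hold. Then $\{X_\pi:\pi\in\AG\}$ is bounded in probability. For any sequence in $\AG$, $X_{\pi^n}\to0$ in probability on the event $\{\|\pi^n\|\to\infty\}$.
\end{lemma}

\begin{proof}
The events $\{\inf_t\sigma^2(t)\ge4\epsilon\}$ exhaust $\Omega$ as $\epsilon\to0$. On such an event we have $\ln(X_\pi/x_0)\le I(\pi)-2\epsilon\|\pi\|^2$ whenever $\|\pi\|<\infty$. By \eqref{eq:weak},
\[
\Q\big(2^k\le\|\pi\|<\infty,\ I(\pi)>\epsilon\|\pi\|^2\big)\le\sum_{j\ge k}\frac{C2^{j+1}}{\epsilon4^j}=\frac{4C}{\epsilon2^k}.
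\]
This gives the second claim. Together with \eqref{eq:weak} for $r=2^k$ it gives the first.
\end{proof}

If $R$ is continuous and iii) holds, Lemma \ref{lem:tight} and \eqref{eq:X} show that i) is equivalent to boundedness in probability of the elementary wealths. It is thus the condition of no unbounded profit with bounded risk \cite{KK}. Conditions i)--iii) are not affected by adding a square integrable drift, however anticipating. Hence they cover returns that are semimartingales in no filtration, such as the one in \cite[Section 5]{KSdelay}.

\begin{remark}\label{rem:regular}
In a regular market, i) follows from the It\^o isometry and $|\int\pi b\,dt|\le\|\pi\|\|b\|$. Condition ii) holds even for $\HH$-predictable null sets $D$, because $\E\sum_t\ind_D(\Delta R)^2\le\E\int\ind_Dc\,dt=0$. By continuity, $I$ is the It\^o integral in $\HH$, and $X_\pi=x_0\mathcal E(\pi\cdot R)_T$ on $\{\|\pi\|<\infty\}$.

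Let $0<q<1$. From $(1+y)^q\le1+qy$ and completion of the square we get, on that event,
\[
X_\pi^q\le x_0^q\,\mathcal E(q\pi\cdot M)_T\,\exp\Big\{\frac{q}{2(1-q)}\|b/\sigma\|^2\Big\}.
\]
The stochastic exponential has mean at most one. Take $p<p'<q$ and apply H\"older's inequality to $X_\pi^{p'}$. It follows that iv) holds whenever $\E\exp\{\lambda_p\|b/\sigma\|^2\}<\infty$, for a constant $\lambda_p$ that depends only on $p$.
\end{remark}

\section{Optimization problem: existence of maxima}\label{sec:pos}

\subsection{Relative risk aversion at least one}

\begin{theorem}\label{thm:RRA}
Suppose \eqref{eq:RRA} and \Af{} hold. Then there is an optimal portfolio, and it is unique $dt\times d\Prob$-almost everywhere.
\end{theorem}

\begin{proof}
As $u$ is concave and strictly increasing, $U(0)=-\infty$. So there is a maximizing sequence $\pi^n$ with $X_{\pi^n}>0$ almost surely. Put
\[
y_{nm}=\tfrac12\big(\ln X_{\pi^n}+\ln X_{\pi^m}\big),\qquad D_{nm}=\tfrac18\|\sigma(\pi^n-\pi^m)\|^2 .
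\]
The midpoint of $\pi^n$ and $\pi^m$ is a portfolio. By \eqref{eq:X}, the parallelogram law and the convexity of $\ell$, the logarithm of its wealth is at least $y_{nm}+D_{nm}$. Using the concavity of $u$ twice, we get for all $k$ and $\epsilon>0$
\begin{align*}
\big(u(k+\epsilon)-u(k)\big)\,\Prob(y_{nm}\le k,\ D_{nm}\ge\epsilon)
&\le\E\big[u(y_{nm}+D_{nm})-u(y_{nm})\big]\\
&\le V-\tfrac12\big(J(\pi^n)+J(\pi^m)\big).
\end{align*}
By Lemma \ref{lem:tight} the $y_{nm}$ are bounded above in probability. Hence $\|\pi^n-\pi^m\|\to0$ in probability. Applied to two optimal portfolios, the same inequality proves uniqueness.

Pass to a subsequence with $\sum_n\|\pi^{n+1}-\pi^n\|<\infty$ almost surely. Let $\pi=\lim\pi^n$ where the limit exists and is finite, and $\pi=0$ elsewhere. Then $\pi\in\AG$ and $\|\pi^n-\pi\|\to0$. The set where convergence fails is predictable and null, so $\pi^n\to\pi$ at all jump times of $R$. Along a further subsequence $I(\pi^n)\to I(\pi)$ almost surely. Fatou's lemma for the sum in \eqref{eq:X} gives $\limsup X_{\pi^n}\le X_\pi$. By \Af{} iv), $V=\lim J(\pi^n)\le J(\pi)$.
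\end{proof}

\subsection{Atomic and periodic information}

Without \eqref{eq:RRA}, averaging portfolios may lower the expected utility. We replace averaging by pathwise weak convergence. Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T]$.

\begin{definition}
A sequence $\pi^n$ in $\AG$ is \emph{settled} if almost surely, for every $d\in\mathbb D$, the integrals $\int_0^d(\pi^n)^2dt$ converge to some $q_d\in[0,\infty]$, and $\int_0^d\pi^ndt$ converges when $q_d<\infty$.
\end{definition}

\begin{proposition}\label{prop:usc}
In a regular market, for every settled sequence $\pi^n$ there is $\pi\in\AG$ with $J(\pi)\ge\limsup J(\pi^n)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the limit.} Let $\zeta=T\wedge\inf\{d:q_d=\infty\}$, a $\GG$-stopping time. When $q_d<\infty$, the paths of $\pi^n$ converge weakly in $L^2[0,d]$. The limit is the derivative of the continuous extension of $d\mapsto\lim_n\int_0^d\pi^ndt$. For $t\le\zeta$, let $\pi(t)$ be the limit of the difference quotients of this function over the last dyadic interval of each order that ends before $t$. Set $\pi(t)=0$ if there is no finite limit or if $t>\zeta$. Then $\pi$ is $\GG$-predictable and agrees almost everywhere with the weak limit.

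Define the $\HH$-stopping times
\[
\tau_k=T\wedge\inf\Big\{t:\int_0^tb^2ds+\sup_{n\ge k}\int_0^t(\pi^n)^2ds>k\Big\}\le\zeta .
\]
The intervals $[0,\tau_k]$ cover $[0,\zeta)$, and the events $E_k=\{\tau_k=T\}$ increase to $\{q_T<\infty\}$. For $n\ge k$, the processes $\pi^n\ind_{[0,\tau_k]}$ have norm at most $\sqrt k$. They converge weakly to $\pi\ind_{[0,\tau_k]}$, pathwise and hence in $L^2(dt\times d\Prob)$. By Mazur's lemma, suitable convex combinations converge almost everywhere. Since $\HH$-predictable null sets contain no jump times, $\pi\Delta R\ge-1$ on each $[0,\tau_k]$. The set $[0,\zeta]\setminus\bigcup_k[0,\tau_k]$ is also predictable and null. Therefore $\pi\in\AG$.

\smallskip\noindent\textbf{Step 2: weak convergence of wealth.} Fix $k$. In this step we stop $R$ at $\tau_k$, set the portfolios to zero after $\tau_k$, and let constants depend on $k$. The Doob and Cauchy--Schwarz inequalities give
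\begin{equation}\label{eq:doob}
\E\sup_t\Big|\int_0^tf\,dR\Big|^2\le C\,\E\|f\|^2
\end{equation}
for $\HH$-predictable $f$. Let $\beta$ and $g$ be $\HH$-predictable, with $\|\beta\|^2\le k$. Split $[0,T]$ into a bounded number of stochastic intervals on each of which $\int\beta^2dt$ is small, and apply \eqref{eq:doob} on each. This shows that the solution of
\begin{equation}\label{eq:linear}
Y=y+\int(Y_-\beta+g)\,dR\qquad\text{satisfies}\qquad\E\sup_tY^2(t)\le C\big(y^2+\E\|g\|^2\big).
\end{equation}
In particular the suprema of $Y^n=\mathcal E(\pi^n\cdot R)$, $n\ge k$, are bounded in $L^2(\Prob)$. Hence $g^n=Y^n_-(\pi^n-\pi)$ is bounded in $L^2(dt\times d\Prob)$.

We claim that $g^n\to0$ weakly. Let $\varphi$ be a bounded measurable process, and let $[t]$ be the last point before $t$ of a grid $(s_i)$ of mesh $h$. By \eqref{eq:doob} on each grid interval, $\E\int|Y^n(t)-Y^n([t])|^2dt\le Ch$. Consequently
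\[
\Big|\E\int_0^T\varphi g^ndt\Big|\le C\sqrt h+\sum_i\E\Big|Y^n(s_i)\int_{s_i}^{s_{i+1}}\varphi\,(\pi^n-\pi)\,dt\Big|.
\]
The inner integrals are uniformly bounded and tend to zero almost surely. Letting $n\to\infty$ and then $h\to0$ proves the claim.

The difference $Y^n-\mathcal E(\pi\cdot R)$ solves \eqref{eq:linear} with $y=0$, $\beta=\pi$ and $g=g^n$. The map from $g$ to the terminal value of this solution is linear and bounded, hence weakly continuous. So $Y^n(T)\to\mathcal E(\pi\cdot R)_T$ weakly in $L^2(\Prob)$.

\smallskip\noindent\textbf{Step 3: utility.} The functional $f\mapsto\E[\ind_{E_k}U(x_0f)]$ on $L^2_+(\Prob)$ is concave and, by Fatou's lemma, upper semicontinuous in norm. It is therefore weakly upper semicontinuous, and
\[
\limsup_n\E\big[\ind_{E_k}U(X_{\pi^n})\big]\le\E\big[\ind_{E_k}U(X_\pi)\big].
\]
The same inequality holds with $\{q_T=\infty\}$ in place of $E_k$, by Lemma \ref{lem:tight} and \Af{} iv). By \Af{} iv) again, the integrals of $U^+(X_{\pi^n})$ over $\{q_T<\infty\}\setminus E_k$ tend to zero as $k\to\infty$, uniformly in $n$. Add the three contributions and let $k\to\infty$.
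\end{proof}

Settled sequences will come from the lemma on measurable subsequences \cite{KSnote}, combined with a diagonal argument. Given countably many sequences of $\B$-measurable variables with values in $[-\infty,\infty]$, there are $\B$-measurable integers $n_1<n_2<\dots$ along which all of them converge almost surely. In applying this, we give an integral $\int\pi\,dt$ the value zero when the corresponding $\int\pi^2dt$ is infinite.

\begin{theorem}\label{thm:pos}
A regular market has an optimal portfolio in each of the following cases.
\begin{enumerate}
\item $\G_T$ is atomic over $\G_0$.
\item $\GG$ is periodic and, up to an affine transformation, $U(x)=x^r$ with $0<r<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:usc} it suffices to find a settled maximizing sequence.

\smallskip\noindent\textbf{Part i).} Portfolios can be pasted along countable $\G_0$-measurable partitions, and their wealths are pasted in the same way. Hence $\bar v=\esssup_\pi\E[U(X_\pi)|\G_0]$ has mean $V$, and there are portfolios $\pi^n$ with $\E[U(X_{\pi^n})|\G_0]\ge\bar v-1/n$.

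Let $\G_T$ be generated by $\G_0$ and the partition $(A_i)$. On each $A_i$, the integrals $\int_0^d\pi^ndt$ and $\int_0^d(\pi^n)^2dt$ agree with $\G_0$-measurable variables. Choose $\G_0$-measurable integers $n_k\ge k$ along which these variables converge, for all $i$ and all $d\in\mathbb D$. Then $\pi^{n_k}$ is a portfolio with $J(\pi^{n_k})\ge V-1/k$, and this sequence is settled.

\smallskip\noindent\textbf{Part ii).} A portfolio consists of $\Hc_{t_i}$-measurable pieces $\pi_i$ on the intervals $(t_i,t_{i+1}]$, and $X_\pi=x_0\prod_iX^i(\pi_i)$, where $X^i$ is the growth factor over that interval. Put $v_l=1$ and
\[
v_i=\esssup_{\pi_i}\E\big[X^i(\pi_i)^r\,v_{i+1}\,\big|\,\Hc_{t_i}\big]\ge1 .
\]
Then $V\le x_0^r\E v_0$. We show by backward induction that $\E v_i<\infty$ and that there are pieces with
\begin{equation}\label{eq:pieces}
\E\big[X^i(\pi_i^n)^r\,v_{i+1}\,\big|\,\Hc_{t_i}\big]\ge(1-1/n)\,v_i .
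\end{equation}
Suppose this is known for the indices above $i$. Consider the portfolio that is zero up to $t_i$, uses an arbitrary piece $\pi_i$, and continues with the pieces $\pi^n_j$, $j>i$. Letting $n\to\infty$ gives $x_0^r\E[X^i(\pi_i)^rv_{i+1}]\le V$. Pasting now yields both $x_0^r\E v_i\le V$ and \eqref{eq:pieces}.

For each $i$, pass to an $\Hc_{t_i}$-measurable subsequence along which the integrals of $\pi^n_i$ and $(\pi^n_i)^2$ over $(t_i,t_{i+1}]\cap[0,d]$ converge, for all $d\in\mathbb D$. Inequality \eqref{eq:pieces} is preserved. The concatenated portfolios form a settled sequence with $J(\pi^n)\ge(1-1/n)^lx_0^r\E v_0$.
\end{proof}

\section{On markets without an optimal portfolio}\label{sec:neg}

\begin{theorem}\label{thm:neg}
Suppose that \eqref{eq:RRA} fails.
\begin{enumerate}
\item If $\GG$ is separable and not atomic, then on an extension of the probability space there is a bounded market with no optimal portfolio.
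\item For every $\delta>0$ there is a bounded market, with information delayed by $\delta$, that has no optimal portfolio.
\item If $U$ is not an affine transform of a power function, there is a regular market with periodic information that has no optimal portfolio. One can take for $\HH$ the filtration of the price, with a single update before $T$.
\end{enumerate}
In i) and ii) the price is continuous and $\sigma^2$ is constant.
\end{theorem}

For the rest of the paper we assume that \eqref{eq:RRA} fails. Let $Z$ be a standard normal variable, independent of everything else, and put $L_w=\exp\{\sqrt wZ-w/2\}$.

\subsection{Betting on a trend of unknown sign}

For $y,m\in\mathbb R$ and $w\ge0$ define
\[
F(y,m,w)=\tfrac12\E\big[U(e^{y+m}L_w)+U(e^{y-m}L_w)\big].
\]
By \eqref{eq:U}, $F$ is finite and continuous. For $w>0$ it is a Gaussian convolution, so it is smooth, with derivatives of at most exponential growth in $(y,m)$. The function $h(x,w)=\E U(xL_w)$ solves $\partial_wh=\frac12x^2\partial_x^2h$. Fatou's lemma for second differences gives $\partial_x^2h\le\E[U''(xL_w)L_w^2]<0$. Thus
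\begin{equation}\label{eq:Fw}
\partial_wF<0\qquad\text{for }w>0 .
\end{equation}
For each $\epsilon>0$ we have $U(x)\le U(\epsilon)+C_\epsilon x^p$, and so
\begin{equation}\label{eq:Fbound}
F(y,m,w)\le U(\epsilon)+C_\epsilon\exp\big\{py+p|m|-\tfrac12p(1-p)w\big\}.
\end{equation}
For a constant $\sigma>0$ put
\[
v(x)=\max_mF(\ln x,m,\sigma^2m^2)\ge U(x),\qquad v(0)=U(0).
\]
By \eqref{eq:Fbound}, the maximum can be taken over a compact set, locally uniformly in $x>0$. Hence $v$ is continuous on $(0,\infty)$. Moreover $v(x)\le U(\epsilon)+C'_\epsilon x^p$.

\begin{lemma}\label{lem:x0}
There are $\sigma,x_0,\lambda>0$ such that $v(x_0)>U(x_0)$ and $v(x)\le v(x_0)+\lambda(x-x_0)$ for all $x$, with strict inequality for large $x$.
\end{lemma}

\begin{proof}
Choose $x_1$ with $u''(\ln x_1)>0$. Then $F(\ln x_1,m,0)>U(x_1)$ for some $m$, so $v(x_1)>U(x_1)$ if $\sigma$ is small. Let $\lambda=U'(x_1)$. At $x_1$, the function $v(x)-\lambda x$ exceeds $\sup_x(U(x)-\lambda x)\ge U(0)$. Its upper limit at zero is at most $U(0)$, and it tends to $-\infty$ at infinity. It therefore has a maximizer $x_0>0$, and this point has the stated properties.
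\end{proof}

In the next two subsections we fix these $\sigma$ and $x_0$. We put $y_0=\ln x_0$, and let $m^*>0$ attain the maximum in $v(x_0)$.

\subsection{One observation}

In the market of the next lemma, a gamble on $[0,t_1]$ makes the investor richer under one sign of the later trend and poorer under the other. She would like to know which, so as to bet in the same direction. Her observation tells her this accurately only for rapidly oscillating gambles.

\begin{lemma}\label{lem:one}
Let $\GG$ be separable, and suppose $\G_{t_2}$ is not atomic over $\G_{t_1}$ for some $0<t_1<t_2$. Then there is a bounded market with no optimal portfolio.
\end{lemma}

\begin{proof}
\textbf{The market.} Let a variable $\xi$ with values in $[0,1]$ generate $\G_{t_2}$. Let $\varrho$ be its conditional law given $\G_{t_1}$, and put $\Gamma=\{\varrho(\{\xi\})=0\}$. Then $\Prob(\Gamma)>0$. Indeed, rank the atoms of $\varrho$ by mass, and then by position. If $\Gamma$ were null, $\G_{t_2}$ would be generated by $\G_{t_1}$ and the rank of $\xi$.

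Put $\B=\G_{t_1}\vee\sigma(\Gamma)$. On $\Gamma$, the conditional law of $\xi$ given $\B$ has no atoms, so its distribution function maps $\xi$ to a conditionally uniform variable. Off $\Gamma$ use a new independent uniform variable. In this way we obtain independent standard normal variables $Z_1,Z_2,\dots$, independent of $\B$, such that each $\ind_\Gamma Z_j$ is $\G_{t_2}$-measurable.

Add further standard normal variables $Z'_j$ and a fair sign $\chi$, independent of each other and of all the above. Let $(e_j)$ be an orthonormal basis of $L^2[0,t_1]$, and let $k_j=j/(j+1)$. Define a Wiener process on $[0,t_1]$ by
\[
\int_0^{t_1}e_j\,dW=k_jZ_j+\sqrt{1-k_j^2}\,Z_j',
\]
and continue it after $t_1$ independently of everything else. Let $T=t_2+1$ and
\[
dR(t)=\chi\big(\ind_\Gamma\ind_{(t_2,T]}(t)\,dt+\sigma\,dW(t)\big).
\]
This market is bounded. For $\HH$ take the filtration generated by $W$, with $\B$ and $\chi$ added at time $0$ and $\G_\infty$ added at time $t_1$.

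\smallskip\noindent\textbf{An upper bound.} Define
\begin{gather*}
\Psi(w,g,m)=F(y_0-w/2,\,g+m,\,\sigma^2m^2),\\
\Lambda_1(w)=\E\sup_m\Psi(w,\sqrt wZ,m),\qquad
\Lambda_0(w)=\E\Psi(w,\sqrt wZ,0)=\E U(x_0L_w).
\end{gather*}
For $w=\infty$ give all three the value $U(0)$. The function $\Lambda_0$ is decreasing. The function $\Lambda_1$ is bounded above, by \eqref{eq:Fbound} and $\E\exp\{p\sqrt w|Z|-pw/2\}\le2$.

To a portfolio $\pi$ associate
\[
w=\sigma^2\int_0^{t_1}\pi^2dt,\qquad g=\sigma\int_0^{t_1}\pi\,dW,\qquad m=\ind_\Gamma\int_{t_2}^T\pi\,dt,
\]
with $g=0$ if $w=\infty$, and $m=0$ if $\|\pi\|=\infty$. Average over $\chi$ and the increments of $W$ after $t_1$, and use \eqref{eq:Fw} with $\int_{t_1}^T\pi^2dt\ge m^2$. Given $\B$, the variable $g$ is centered normal with variance $w$ when $w<\infty$. Hence
\begin{equation}\label{eq:upper}
J(\pi)\le\E\Psi(w,g,m)\le K(w):=\E\big[\ind_\Gamma\Lambda_1(w)+\ind_{\Gamma^c}\Lambda_0(w)\big].
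\end{equation}

\smallskip\noindent\textbf{Step 1: $K(w)\le V$ for every portfolio.} Given $\epsilon>0$, choose $k<\infty$ with $\Lambda_1(k)\ge\sup\Lambda_1-\epsilon$. Set $\pi$ to zero once $\sigma^2\int_0^t\pi^2ds>k$. The new variance is at most $w\wedge k$, with equality if $w<\infty$. So $K$ decreases by at most $\epsilon$, and we may assume that $w$ is bounded.

Let $r_n$ be the Rademacher functions on $[0,t_1]$, and put $\pi^n=r_n\pi$ there. These processes have the same $w$ as $\pi$, and their paths converge weakly to zero. Put
\[
g_n=\sigma\int_0^{t_1}\pi^ndW,\qquad\hat g_n=\sigma\sum_j\langle\pi^n,e_j\rangle Z_j .
\]
Given $\B$, this is a centered normal pair with both variances equal to $w$. Since $k_j\to1$,
\[
\E\big[(g_n-\hat g_n)^2\,\big|\,\B\big]=2\sigma^2\sum_j(1-k_j)\langle\pi^n,e_j\rangle^2\longrightarrow0 .
\]
Let $\phi(w,g)$ be a Borel function with finitely many values. Continue $\pi^n$ by $0$ on $(t_1,t_2]$ and by $\ind_\Gamma\phi(w,\hat g_n)$ on $(t_2,T]$. The latter is $\G_{t_2}$-measurable, so $\pi^n\in\AG$. The law of $(\ind_\Gamma,w,\hat g_n)$ does not depend on $n$, and $\Psi$ is continuous with at most exponential growth in $g$. Therefore
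\[
V\ge J(\pi^n)=\E\Psi\big(w,g_n,\ind_\Gamma\phi(w,\hat g_n)\big)\longrightarrow\E\Psi\big(w,\sqrt wZ,\ind_\Gamma\phi(w,\sqrt wZ)\big).
\]
Let $\phi$ select the best $m$ among finitely many rationals, and let these exhaust the rationals. Monotone convergence gives $V\ge K(w)$.

\smallskip\noindent\textbf{Step 2: $V>V_0:=\Prob(\Gamma)v(x_0)+\Prob(\Gamma^c)U(x_0)$.} Take a constant $w\downarrow0$. Then $\Lambda_0(w)=U(x_0)+O(w)$. The choice $m=m^*\sgn Z$ gives
\[
\Lambda_1(w)\ge\E F\big(y_0-w/2,\ m^*+\sqrt w|Z|,\ (\sigma m^*)^2\big)=v(x_0)+\sqrt w\,\E|Z|\,\partial_mF+O(w),
\]
where the derivative is taken at $(y_0,m^*,(\sigma m^*)^2)$. The first order condition for $m^*$ and \eqref{eq:Fw} give $\partial_mF=-2\sigma^2m^*\partial_wF>0$ at that point. So $K(w)>V_0$ for small $w$, and Step 1 applies.

\smallskip\noindent\textbf{Step 3: no portfolio is optimal.} Suppose $J(\pi)=V$. By Step 1, equality holds throughout \eqref{eq:upper}. In particular,
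\[
\Psi(w,g,m)\ge\Psi(w,g,0)\qquad\text{almost surely on }\Gamma .
\]
Condition on $\G_T$ and all the $Z_j$. This fixes $w$ and $m$. On $\{0<w<\infty\}$ it leaves $g$ normal with variance $\sigma^2\sum_j(1-k_j^2)\langle\pi,e_j\rangle^2>0$. On this part of $\Gamma$ the inequality thus holds for almost every real $g$, and by continuity for every $g$. At $g=-m/2$ it reads
\[
F(y_0-w/2,\,m/2,\,\sigma^2m^2)\ge F(y_0-w/2,\,m/2,\,0),
\]
because $F$ is even in its second variable. By \eqref{eq:Fw}, $m=0$. Hence $m=0$ on all of $\{w>0\}$, and there the conditional mean of $\Psi(w,g,m)$ given $\B$ is $\Lambda_0(w)\le U(x_0)$. On $\{w=0\}$ we have $\Psi(w,g,m)\le\ind_\Gamma v(x_0)+\ind_{\Gamma^c}U(x_0)$. Thus $J(\pi)\le V_0$, which contradicts Step 2.
\end{proof}

\subsection{Accumulating observations}

Lemma \ref{lem:one} does not cover information whose continuous part arrives in infinitely many discrete pieces just after time zero. For this case, and for delays, let $a_0>a_1>\dots$ decrease to $a\ge0$. Given $\G_{a_k}$-measurable signs $\eta_k$, consider Tsirelson's equation
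\begin{equation}\label{eq:Ts}
s_k=\eta_ks_{k+1},\qquad k\ge1 .
\end{equation}
A solution in signs is \emph{adapted} if each $s_k$ is $\G_{a_k}$-measurable.

Let $T=a_0$. Let $\varphi$ be a continuous function with $\|\varphi\|=1$ that is positive on each $(a_k,a_{k-1})$ and zero elsewhere. Put $f=\eta_1\cdots\eta_{k-1}\,\varphi$ on $(a_k,a_{k-1}]$ and $f=0$ on $[0,a]$. With a fair sign $\chi$, consider
\begin{equation}\label{eq:Tsmarket}
dR(t)=\chi f(t)\,dt+\sigma\,dW(t).
\end{equation}
The investor is told when the trend reverses, but not its direction.

\begin{lemma}\label{lem:Ts}
Suppose that $\chi$, the increments of $W$ after $a$, and $\G_T\vee\sigma\{W(t),\,t\le a\}$ are independent. If $a>0$, suppose also that $\G_a$ is trivial. If \eqref{eq:Ts} has no adapted solution, then the market \eqref{eq:Tsmarket} has no optimal portfolio.
\end{lemma}

\begin{proof}
The wealth $X^a$ at time $a$ is either zero or distributed as $x_0L_w$ for a constant $w$. Let $m=\int\pi f\,dt$. On $\{\|\pi\|<\infty\}$, the mean of $U(X_\pi)$ over $\chi$ and the increments after $a$ is
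\[
F\Big(\ln X^a,\,m,\,\sigma^2\int_a^T\pi^2dt\Big)\le F(\ln X^a,m,\sigma^2m^2)\le v(X^a),
\]
by the Cauchy--Schwarz inequality. On $\{\|\pi\|=\infty\}$ it is $U(0)$. Lemma \ref{lem:x0} gives $J(\pi)\le\E v(X^a)\le v(x_0)$, and the last inequality is strict unless $X^a=x_0$.

Let $\pi^n=m^*\eta_k\cdots\eta_{n-1}\,\varphi$ on $(a_k,a_{k-1}]$ for $k\le n$, and $\pi^n=0$ on $[0,a_n]$. This is a portfolio. It equals $m^*f\ind_{(a_n,T]}$ up to a random sign that does not depend on time. So $J(\pi^n)\to v(x_0)$, and $V=v(x_0)$.

For an optimal $\pi$ all the inequalities are equalities. Then $X^a=x_0$, $\|\pi\|<\infty$ and $\pi=mf$ almost everywhere. Also $m\ne0$, because $v(x_0)>U(x_0)$. The signs $s_k=\sgn(m)\,\eta_1\cdots\eta_{k-1}$ solve \eqref{eq:Ts}. Moreover $s_k=\sgn\int_{a_k}^t\pi\,ds$ for every $t\in(a_k,a_{k-1}]$. By right continuity of $\GG$ the solution is adapted, a contradiction.
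\end{proof}

\begin{lemma}\label{lem:germ}
Let $\GG$ be separable and $a_k=2^{-k}$. Suppose \eqref{eq:Ts} has an adapted solution for every choice of $\G_{a_k}$-measurable signs $\eta_k$. Then there are events $E_k\in\G_{a_k}$, with $\Prob(E_k)\to1$, on which $\G_{a_k}$ and $\G_0$ have the same trace.
\end{lemma}

\begin{proof}
For a sign $\alpha$, let
\[
\mathrm d(\alpha,\B)=\inf\{\Prob(\alpha\ne\beta):\beta\text{ a $\B$-measurable sign}\}=\tfrac12\big(1-\E\big|\E[\alpha|\B]\big|\big).
\]
Let $\epsilon_k$ be the supremum of $\mathrm d(\alpha,\G_0)$ over $\G_{a_k}$-measurable signs. This sequence is decreasing. Suppose that $\epsilon_k>\epsilon>0$ for all $k$. By reverse martingale convergence, there are $k_1<k_2<\dots$ and $\G_{a_{k_n}}$-measurable signs $\alpha_n$ with $\mathrm d(\alpha_n,\G_{a_{k_{n+1}}})>\epsilon$.

For $e\in\{0,1\}^{\mathbb N}$, let $s^e$ be an adapted solution for $\eta_{k_n}=\alpha_n^{e_n}$, all other $\eta_k$ being $1$. If $e$ and $e'$ first differ at $n$, then
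\[
s_1^es_1^{e'}=\alpha_n\,s^e_{k_{n+1}}s^{e'}_{k_{n+1}},
\]
and so $\Prob(s_1^e\ne s_1^{e'})>\epsilon$. An uncountable family with this property contradicts separability. Hence $\epsilon_k\to0$.

Let $\xi_k$, with values in $[0,1)$, generate $\G_{a_k}$, and let $\varrho_k$ be its conditional law given $\G_0$. Every $\G_{a_k}$-measurable sign $\alpha$ satisfies $\E[\E[\alpha|\G_0]^2]\ge(1-2\epsilon_k)^2$. Apply this to $\alpha=\sum_D\pm\ind_D(\xi_k)$, where $D$ runs through the dyadic intervals of a given order. Averaging over all choices of signs gives $\E\sum_D\varrho_k(D)^2\ge(1-2\epsilon_k)^2$. As the order tends to infinity, we get $\E[\varrho_k(\{\xi_k\})]\ge(1-2\epsilon_k)^2$. So the events $E_k=\{\varrho_k(\{\xi_k\})>1/2\}$ satisfy $\Prob(E_k)\to1$. On $E_k$, the variable $\xi_k$ equals the median of $\varrho_k$, which is $\G_0$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}, parts i) and ii)]
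\textbf{Part i).} Suppose that every continuous bounded market with constant $\sigma^2$ has an optimal portfolio. By the proof of Lemma \ref{lem:one}, $\G_t$ is atomic over $\G_s$ whenever $0<s<t$.

Take $a_k=2^{-k}$, and take $\chi$ and $W$ independent of each other and of $\G_\infty$. The market \eqref{eq:Tsmarket} is then bounded, with $\HH$ generated by $W$, $\chi$ and $\G_\infty$. By Lemma \ref{lem:Ts}, the hypothesis of Lemma \ref{lem:germ} holds.

Fix $t>0$. The events $E_k$ with $a_k<t$ belong to $\G_t$ and cover $\Omega$ up to a null set. On each of them, $\G_t$ is generated by $\G_0$ and a countable partition. Hence $\G_t$ is atomic over $\G_0$.

\smallskip\noindent\textbf{Part ii).} Let $\HH$ be generated by independent Wiener processes $W$ and $B$. Take $a=\delta$, $a_k=\delta+2^{-k-1}\delta$, and
\[
\eta_k=\sgn\big(B(a_k-\delta)-B(a_{k+1}-\delta)\big),\qquad\chi=\sgn\big(B(\delta)-B(\delta/2)\big).
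\]
The market \eqref{eq:Tsmarket} is bounded. Since $\G_T=\Hc_{\delta/2}$ and $\G_\delta$ is trivial, Lemma \ref{lem:Ts} applies.

It remains to recall Tsirelson's argument. In an adapted solution, $s_n=\eta_ns_{n+1}$ has mean zero, as $\eta_n$ is independent of $\G_{a_{n+1}}$. Also $s_n$ is independent of the increments of $(W,B)$ after $a_n-\delta$, and these determine $\eta_1,\dots,\eta_{n-1}$. So $s_1=\eta_1\cdots\eta_{n-1}s_n$ has conditional mean zero given these increments. Letting $n\to\infty$ gives $s_1=0$, which is absurd.
\end{proof}

\subsection{One update of the price history}

Under periodic information the investor learns her wealth exactly. A gamble is then attractive if the value of the next period is not concave in wealth. We first show that only power functions rule this out.

\begin{lemma}\label{lem:power}
If $U$ is not an affine transform of a power function, there is a two-valued random variable $\mu$ for which $\bar v_0(x)=\max_{0\le m\le1}\E U(xe^{m\mu})$ is not concave.
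\end{lemma}

\begin{proof}
Suppose $\bar v_0$ is always concave, and let $u''(y)>0$. Take $z_-<0<z_+$ so small that $u$ is convex on a neighborhood of $[y+z_-,y+z_+]$. Let $\mu$ take these two values, with probabilities such that $\E u(y+\mu)=u(y)$. For $y'$ near $y$,
\[
\bar v_0(e^{y'})=\max\{u(y'),\ \E u(y'+\mu)\}.
\]
A concave function has no convex corner, so $\E u'(y+\mu)=u'(y)$. Hence the ratio
\[
\frac{u'(y+z)-u'(y)}{u(y+z)-u(y)}
\]
has the same value at $z_-$ and at $z_+$. These points can be varied independently, so the ratio is constant for small $z\neq0$. It follows that $u''/u'$ is constant near $y$.

Each positive level set of the continuous function $u''/u'$ is thus both open and closed. One of them is not empty, because \eqref{eq:RRA} fails. So $u''/u'$ is a positive constant, and $U$ is an affine transform of a power function.
\end{proof}

Next we show that mean reversion makes every gamble slightly unfair. Let
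\begin{equation}\label{eq:OU}
dR(t)=-\gamma R(t)\,dt+dW(t),\qquad0\le t\le1,\quad\gamma>0 .
\end{equation}
For a deterministic $\beta\in L^2[0,1]$ put $\psi(s)=\int_s^1e^{-\gamma(t-s)}\beta(t)\,dt$. Then $\beta=\gamma\psi-\psi'$ and $\psi(1)=0$, and $\int\beta\,dR=-\int\psi'\,dW$. This is a centered normal variable with variance
\begin{equation}\label{eq:gap}
\|\psi'\|^2=\|\beta\|^2-\Theta(\beta),\qquad\Theta(\beta)=\gamma^2\|\psi\|^2+\gamma\psi(0)^2 .
\end{equation}
If $\beta\ne0$, then $\Theta(\beta)$ and $\|\psi'\|$ are both positive. If $\beta_n\to0$ weakly, then $\Theta(\beta_n)\to0$.

\begin{proof}[Proof of Theorem \ref{thm:neg}, part iii)]
Let $T=2$. Use \eqref{eq:OU} on $[0,1]$, and on $(1,2]$ let
\[
dR(t)=\mu\,dt+\epsilon\,dW(t)+\int z\,\tilde N(dt,dz),\qquad\nu(dz)=\epsilon^2e^{-z}\ind_{\{z>-1\}}\,dz .
\]
Here $\nu$ is the L\'evy measure of $N$, the variable $\mu$ is from Lemma \ref{lem:power}, and $\mu,W,N$ are independent. Let $\HH$ be the filtration of $R$, with an update at time $1$. By Girsanov's theorem, $R$ has independent increments under an equivalent measure. Its completed natural filtration is therefore right-continuous, and $\Hc_1$ is independent of $\mu$ and of the noise after time $1$.

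The $\HH$-drift on $(1,2]$ is the conditional mean of $\mu$, which is bounded. On $[0,1]$ we have $|R|\le2\sup_{t\le1}|W(t)|$. By Remark \ref{rem:regular}, the market is regular if $\gamma$ is small.

On $(1,2]$ the constraint $\pi\Delta R\ge-1$ means that $0\le\pi\le1$ almost everywhere. Let $\bar v_\epsilon(x)$ be the value of this period, from wealth $x$, over deterministic portfolios. It is increasing in $x$, and Jensen's inequality gives $U\le\bar v_\epsilon\le\bar v_0$. For a constant portfolio $m\in[0,1)$, the growth factor converges in law to $e^{m\mu}$ as $\epsilon\to0$, and its moments of every real order stay bounded. So $\bar v_\epsilon\to\bar v_0$ pointwise. Fix $\epsilon$ such that $\bar v=\bar v_\epsilon$ is not concave.

If $\E\bar v(xL_w)\le\bar v(x)$ held for all $x$ and $w$, then letting $w\to0$ would give $\bar v''\le0$ in the sense of distributions. Being monotone, $\bar v$ would then be concave. So we can choose the initial wealth $x_0$ such that $\Lambda(w)=\E\bar v(x_0L_w)$ exceeds $\bar v(x_0)$ for some $w>0$.

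On $[0,1]$ a portfolio is a deterministic function $\beta$. If $0<\|\beta\|<\infty$, then by \eqref{eq:gap} the wealth at time $1$ is distributed as $x_0e^{-\Theta(\beta)/2}L_{w'}$, with $w'=\|\beta\|^2-\Theta(\beta)>0$. The supremum of $J$ over continuations of $\beta$ is
\begin{equation}\label{eq:cont}
\E\,\bar v\big(x_0e^{-\Theta(\beta)/2}L_{w'}\big).
\end{equation}
The upper bound follows by conditioning on $\Hc_1$. For the lower bound, select according to the wealth at time $1$ among countably many portfolios whose values approach $\bar v$ at each rational point. By monotonicity their supremum equals $\bar v$ at every continuity point.

Taking $\beta=\sqrt w\,r_n$ in \eqref{eq:cont} and letting $n\to\infty$ shows that $V\ge\Lambda(w)$ for all $w>0$. In particular $V>\bar v(x_0)$, so a portfolio with $\|\beta\|\in\{0,\infty\}$ is not optimal. For any other $\beta$ we have $\Theta(\beta)>0$, and $\bar v$ is increasing and not constant. Hence \eqref{eq:cont} is strictly smaller than $\Lambda(w')\le V$.
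\end{proof}

\subsection{An example with power utility}

The market of Lemma \ref{lem:one} encodes part of the Wiener noise in the observation, because it has to work for every filtration. For the filtration of a default time, the same obstruction arises with independent noises and constant parameters.

\begin{example}
Let $U(x)=x^p$, $x_0=1$ and $T=1$. Let $\zeta$ be a standard exponential time and $\chi$ a fair sign, with $\zeta,\chi,W$ independent. Before $\zeta$ the return follows \eqref{eq:OU}. At $\zeta$ it jumps by $\kappa=\chi/2$, so the event may be good or bad for the shareholders. After $\zeta$ it follows $dR=\chi\mu\,dt+dW$, where $\mu>0$ is a constant with $p\mu^2>1-p$. The investor observes only $H(t)=\ind_{\{\zeta\le t\}}$. The market is regular for small $\gamma$. We show that it has no optimal portfolio.

Up to and including $\zeta$, a portfolio is a deterministic function $\beta$, with $|\beta|\le2$ almost everywhere. By \eqref{eq:gap}, the $p$-th moment of the wealth accumulated before $t$, in the absence of the event, is
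\[
\Phi_\beta(t)=\exp\Big\{-\frac{p(1-p)}2\int_0^t\beta^2ds-\frac{p^2}2\,\Theta\big(\beta\ind_{[0,t]}\big)\Big\}.
\]
After the event a constant position is best, by the Cauchy--Schwarz inequality. So the best expected utility with a given $\beta$ is
\[
\int_0^1e^{-t}\,\Phi_\beta(t)\,h\big(t,\beta(t)\big)\,dt+e^{-1}\Phi_\beta(1),
\]
where
\[
h(t,z)=\max_m\frac{(1+z/2)^pe^{p\mu m}+(1-z/2)^pe^{-p\mu m}}2\,\exp\Big\{-\frac{p(1-p)m^2}{2(1-t)}\Big\}.
\]
The function $h$ is even in $z$. Replacing $\beta\ne0$ by $r_n\beta$ therefore changes only the term $\Theta$, which tends to zero. For large $n$ this is a strict improvement.

It remains to exclude $\beta=0$. Let $m(t)\ge0$ attain $h(t,0)$. Using it for small $z>0$ gives $h(t,z)\ge h(t,0)+k(t)z-Cz^2$, where $k(t)\ge0$, and $k(t)>0$ if $m(t)>0$. The second derivative at $m=0$ shows that $m(t)>0$ whenever $p\mu^2(1-t)>1-p$, which holds on an interval. A small constant $\beta=z$ thus gains a term of order $z$ and loses one of order $z^2$. So $\beta=0$ is not optimal either.
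\end{example}

\end{document}
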